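# The Critical Learning Rate and Exact Regret of the Policy Gradient for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the growth of the expected regret of softmax policy gradient on a $d$-armed bandit with a unique best arm, for every constant learning rate $\ell$. In the diffusion environment the critical rate is $\ell_*=2\Delta/(d\sigma_1^2)$, where $\Delta$ is the smallest gap and $\sigma_1$ is the volatility of the best arm. The regret is $\frac{d-1}{d\ell}\log T+O(1)$ below $\ell_*$, of order $\log T$ at $\ell_*$, and of exact order $T^{1-\ell_*/\ell}$ above it. This replaces the sufficient condition of Jia and Ouyang (2026) by a necessary and sufficient one, and reduces their leading coefficient by a factor of $d$ to its true value. We also obtain exact almost sure rates and the critical learning rate of the discrete-time algorithm.

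## 1. Introduction

Softmax policy gradient has one tuning parameter, the learning rate. On a multi-armed bandit, any constant rate eventually finds the best arm. The expected regret is more sensitive, because a rare run of bad rewards can suppress that arm for a very long time. This paper quantifies the effect exactly.

Let arm $a\in\{1,\dots,d\}$, $d\ge2$, have mean $\mu_a$ and volatility $\sigma_a>0$, with $\mu_1>\mu_2\ge\dots\ge\mu_d$. Write $\Delta_a=\mu_1-\mu_a$ and $\Delta=\Delta_2$. Logits $\phi\in\mathbb R^d$ define the policy $\pi_a=e^{\phi_a}/Z$, where $Z=\sum_ae^{\phi_a}$. In the continuous-time framework of Wang et al. (2020) and Jia and Zhou (2022), policy gradient with learning rate $\ell>0$ is the stochastic differential equation (SDE)

$$
d\phi=\ell\sum_{a=1}^d(e_a-\pi)\big(\mu_a\pi_a\,dt+\sigma_a\sqrt{\pi_a}\,dB_a\big).\tag{1}
$$

Here $e_a$ are the unit vectors, $B$ is a standard Brownian motion, and $\phi(0)$ is deterministic. The regret rate is $r=\sum_a\Delta_a\pi_a$, and the expected regret is $\mathcal R_T=\mathbb E\int_0^Tr\,dt$. With $\ell_*=2\Delta/(d\sigma_1^2)$, we prove that

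$$
\mathcal R_T=\begin{cases}\dfrac{d-1}{d\ell}\log T+O(1),&\ell<\ell_*,\\[4pt] \Theta(\log T),&\ell=\ell_*,\\[2pt] \Theta\big(T^{1-\ell_*/\ell}\big),&\ell>\ell_*.\end{cases}\tag{2}
$$

The closest work is Jia and Ouyang (2026). They show that $\mathcal R_T\le\frac{d-1}{\ell}\log T+O(1)$ when $\ell<\ell_{\rm JO}:=\min_{j\ge2}2\Delta_j/(d\max\{\sigma_1^2,\sigma_j^2\})$. By (2), the volatilities of the suboptimal arms play no role in the true threshold, so $\ell_*/\ell_{\rm JO}$ can be arbitrarily large. Moreover, the coefficient of $\log T$ tends to $(d-1)\sigma_1^2/(2\Delta)$ as $\ell\uparrow\ell_*$. This is linear in $d$, whereas their coefficient is at best quadratic. Earlier, Lattimore (2026a) obtained the upper coefficient $1/(2\ell)$ for two arms and analyzed horizon-dependent rates for general $d$.

In discrete time, almost sure convergence is due to Mei et al. (2023, 2024), and Robertson et al. (2025) removed the assumption of distinct means. Baudry et al. (2025) proved logarithmic regret for two arms and for equal gaps. They also gave instances with polynomial regret, showing that the rate must scale inversely with $d$. Lattimore (2026b) and Jia and Ouyang (2026) gave sufficient conditions for general instances. We identify the threshold instance by instance, and also the exact worst-case threshold for bounded rewards. Table 1 summarizes the comparison.

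**Table 1. Expected regret of softmax policy gradient.** Lattimore's conditions and the bounded-reward results use unit-scale rewards.

| Literature | Learning rate | Expected regret |
|---|---|---|
| *Panel A: Continuous time* | | |
| Lattimore (2026a) | $O(\Delta^2/\log T)$ | $O(d\log d\,\log T/\ell)$ |
| Jia and Ouyang (2026) | $\ell<\ell_{\rm JO}$ | at most $\frac{d-1}{\ell}\log T+O(1)$ |
| **This paper** | any constant | two-sided, as in (2) |
| *Panel B: Discrete time* | | |
| Baudry et al. (2025) | $O(\Delta/d)$ | $O(d\log T/\ell)$ for equal gaps |
| Lattimore (2026b) | $O(\Delta^2/(\Delta_d\log(dT)))$ | $O(d\log d\,\log T/\ell)$ |
| Jia and Ouyang (2026) | $O(\Delta/d)$ | at most $\frac{d-1}{\ell}\log T+O(1)$ |
| **This paper** | any constant | as in (2); see Theorem 4 |

Several ingredients come from earlier work. The regret decomposition is that of Baudry et al. (2025). Our Lyapunov function modifies the logarithm of the product function of Jia and Ouyang (2026), who also use fractional powers and integrating factors. Tracking a logarithmically growing reference path follows an idea of Soudry et al. (2018) for gradient descent. The lower bound uses a classical exponential change of measure, in the spirit of Lai and Robbins (1985).

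Section 2 states and proves the results. Section 3 discusses their limits.

## 2. Main Results

Sections 2.1–2.3 treat the SDE, and Section 2.4 transfers the proofs to discrete time. The index $i$ always ranges over $2,\dots,d$. Positive constants $c,C$ may change from line to line. They may depend on the instance, $\ell$ and $\phi(0)$, but never on time or on the current state.

### 2.1. Regret expansion under arbitrary constant learning rate

The coefficients of (1) are bounded and Lipschitz. Hence (1) has a unique strong solution, with all exponential moments on bounded time intervals. Our test functions and their derivatives grow at most exponentially, so Dynkin's formula applies to them at bounded stopping times.

The sum of the logits is conserved and the policy is shift invariant. We may therefore assume that $\phi\in\mathbb H:=\{\sum_a\phi_a=0\}$. Then $Z\ge1$ and $\pi_a\le e^{\phi_a}$. Put

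$$
u=1-\pi_1,\quad I_T=\int_0^Tu^2dt,\quad z_i=\phi_i-\phi_1,\quad \xi_a=e_a-\pi,\quad J=\sum_a\pi_a\xi_a\xi_a^\top .
$$

We have $\Delta u\le r\le\Delta_du$ and $\sum_iz_i=-d\phi_1$. Also $(J\mu)_a=\pi_a(r-\Delta_a)$ and $v^\top Jv=\min_y\sum_a\pi_a(v_a-y)^2$.

Let $\kappa_a(x)=\mu_ax+\sigma_a^2x^2/2$. The generator $\mathcal L$ of (1) satisfies

$$
e^{-g}\mathcal Le^{g}=H(\nabla g)+\mathcal E(g),\qquad H(v):=\sum_a\pi_a\kappa_a(\ell v^\top\xi_a),\tag{3}
$$

where $\mathcal E(g)=\frac{\ell^2}{2}\sum_a\pi_a\sigma_a^2\,\xi_a^\top\nabla^2g\,\xi_a$ vanishes for linear $g$.

The convex function $\psi(x):=\kappa_1(-x)+\mu_2x$ has $\psi(0)=0$ and $\psi'(0)=-\Delta$. Its positive root is $x_*=2\Delta/\sigma_1^2$. Define

$$
\ell_*=x_*/d,\qquad \gamma=\ell_*/\ell,\qquad\theta=d\gamma=x_*/\ell .
$$

On bounded sets, $\kappa_a(x)\le\mu_ax+Cx^2$. Convexity gives $\kappa_1(-xu)\le u\kappa_1(-x)$. Thus, for $v$ and $\lambda\ge0$ in bounded sets,

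$$
H(v)\le\ell v^\top J\mu+Cv^\top Jv,\tag{4}
$$

$$
H(-\lambda e_1)=\pi_1\kappa_1(-\ell\lambda u)+\sum_i\pi_i\kappa_i(\ell\lambda\pi_1)\le\pi_1u\big[\psi(\ell\lambda)+C\lambda^2\pi_1\big].\tag{5}
$$

The first lemma bounds the time that the best logit spends at low levels.

**Lemma 1.** *For all $y\ge0$, $\ \mathbb E\int_0^\infty\pi_1u\,\mathbf 1\{-d\phi_1\ge y\}\,dt\le Ce^{-\gamma y}$.*

*Proof.* Choose $0<\lambda_0<\dots<\lambda_n=\theta$ with consecutive differences at most one, and let $F_j=e^{-\lambda_j\phi_1}$. If $\lambda_0$ is small enough, (5) gives $\mathcal LF_0\le-a_0\pi_1uF_0$ with $a_0>0$.

Since $\pi_1\le\min\{1,e^{\phi_1}\}$, we have $\pi_1F_j\le F_{j-1}$. So, for $j\ge1$,

$$
\mathcal LF_j\le\pi_1u(-a_jF_j+CF_{j-1}),\qquad a_j=-\psi(\ell\lambda_j).
$$

Here $a_j>0$ for $j<n$ and $a_n\ge0$. Set $c_n=1$ and $c_{j-1}=Cc_j/a_{j-1}$. Then $F=\sum_jc_jF_j$ satisfies $\mathcal LF\le0$ and $F\ge e^{-\theta\phi_1}$.

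Let $\tau$ be the first time that $\phi_1\le-y/d$. The indicator in the lemma vanishes before $\tau$ and is at most $e^{-\lambda_0y/d}F_0$. By the drift bound for $F_0$, the expectation in the lemma is at most

$$
a_0^{-1}\mathbb E\big[e^{\lambda_0(-\phi_1(\tau)-y/d)};\tau<\infty\big]\le a_0^{-1}\mathbb E\big[e^{\theta(-\phi_1(\tau)-y/d)};\tau<\infty\big]\le a_0^{-1}e^{-\gamma y}F(\phi(0)).
$$

The last step is optional stopping for the nonnegative supermartingale $F$. ∎

We next construct the Lyapunov function. Write $z^\pm=\max\{\pm z,0\}$. For $\varepsilon\in(0,1]$, let

$$
q(z)=\frac1{\cosh(\varepsilon z^-)},\qquad f(z)=\int_{-\infty}^zq(y)\,dy,\qquad W(\phi)=\sum_if(z_i).
$$

The function $q$ is $C^1$ and equals one on $[0,\infty)$. It satisfies

$$
0\le q'\le\varepsilon q\,\mathbf 1\{z<0\},\qquad 1-q(z)\le\varepsilon z^-\le\varepsilon e^{-z},\qquad q(z)\ge\min\{1,e^z\}.\tag{6}
$$

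Since $f(z)\ge z^+$ and $1/\pi_1=1+\sum_ie^{z_i}$,

$$
W\ge\max\{0,-d\phi_1\},\qquad 1/\pi_1\le de^W.\tag{7}
$$

**Lemma 2.** *Let $\alpha\in(0,1]$ satisfy $\alpha(d-1)<\theta$. There are $\varepsilon,\beta\in(0,1]$ and $K>0$ such that, with $V=e^{\alpha W}+Ke^{\beta W}$,*

$$
\mathcal Le^{\beta W}\le-c\pi_1u^2,\tag{8}
$$

$$
\mathcal LV\le-c\pi_1u^2e^{\alpha W}+C\pi_1u\,e^{-\alpha d\phi_1}\mathbf 1\{\phi_1\le0\}.\tag{9}
$$

*Proof.* Assume $\varepsilon\le\Delta/(d\Delta_d)$. Until $\varepsilon$ is fixed, the constants do not depend on it. Put $q_i=q(z_i)$, $p_i=1-q_i$ and $m=\sum_iq_i$. Then $v:=\nabla W=(-m,q_2,\dots,q_d)^\top$, and (6) gives

$$
u\le m\le d-1,\qquad \bar p:=\sum_i\pi_ip_i\le d\varepsilon\pi_1 .
$$

*Step 1: a global estimate.* We have

$$
v^\top J\mu=-m\pi_1r+\sum_iq_i\pi_i(r-\Delta_i).
$$

The last sum is clearly nonpositive if $r\le\Delta$. If $r>\Delta$, use $\sum_i\pi_i(r-\Delta_i)=-\pi_1r$ to rewrite it as

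$$
-\pi_1r+\sum_ip_i\pi_i(\Delta_i-r)\le-\pi_1\Delta+\Delta_d\bar p\le0 .
$$

Hence $v^\top J\mu\le-\Delta m\pi_1u$ everywhere.

Next, $v^\top Jv\le Cm\pi_1u$. If $\pi_1\ge1/d$, this follows by centering at $y=v_1$, which gives $v^\top Jv\le4m^2u$. If $\pi_1<1/d$, then some $z_i>0$, so $m\ge1$, and also $u\ge1/2$. Centering at $y=1$ then gives $v^\top Jv\le d^2\pi_1+\bar p$, which suffices.

Finally, $\pi_i\le e^{z_i^+}\min\{\pi_1,u\}\le2e^{z_i^+}\pi_1u$, so

$$
(e_i-e_1)^\top J(e_i-e_1)\le2\pi_1u+2\pi_i\le6e^{z_i^+}\pi_1u.\tag{10}
$$

Since $\nabla^2W=\sum_iq'(z_i)(e_i-e_1)(e_i-e_1)^\top$, (6) and (10) yield

$$
\mathcal E(\lambda W)\le C\lambda\varepsilon m\pi_1u,\qquad0<\lambda\le1.\tag{11}
$$

Substituting these bounds in (3) and (4), we obtain

$$
e^{-\lambda W}\mathcal Le^{\lambda W}\le\lambda m\pi_1u\,(-\ell\Delta+C\lambda+C\varepsilon),\qquad0<\lambda\le1.\tag{12}
$$

For small $\beta$ and $\varepsilon$, this gives $\mathcal Le^{\beta W}\le-cm\pi_1u$, and (8) follows.

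*Step 2: small $\pi_1$.* Let $p=(0,p_2,\dots,p_d)^\top$. Then

$$
v^\top\xi_a=-(m+1)e_1^\top\xi_a-p^\top\xi_a,\qquad\sum_a\pi_a|p^\top\xi_a|\le2\bar p .
$$

Each $\kappa_a$ is locally Lipschitz, so $H(\alpha v)\le H(-\alpha(m+1)e_1)+C\varepsilon\pi_1$. For $\pi_1\le1/2$, (5) and (11) therefore give

$$
e^{-\alpha W}\mathcal Le^{\alpha W}\le\pi_1u\big[\psi(\ell\alpha(m+1))+C\pi_1+C\varepsilon\big].\tag{13}
$$

Choose $\eta\in(0,1)$ with $\alpha(d-\eta)<\theta$. There is $c_0>0$ such that $\psi(\ell\alpha s)\le-2c_0$ for $1\le s\le d-\eta$. Now fix $\varepsilon$ and $\delta\le1/2$ so small that Step 1 applies and $C\delta+C\varepsilon\le c_0$ in (13). Suppose that $\pi_1\le\delta$.

If $m+1\le d-\eta$, then $\mathcal Le^{\alpha W}\le-c_0\pi_1ue^{\alpha W}$.

Otherwise $\sum_ip_i<\eta$. Every $z_i$ then exceeds the constant $-L$ defined by $q(-L)=1-\eta$. As $f(z)-z$ is nonincreasing, $W\le-d\phi_1+C$, with $C$ independent of $\delta$. By (7), $W\ge\log(1/(d\delta))$, so decreasing $\delta$ ensures that $\phi_1\le0$. Thus (13) gives

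$$
\mathcal Le^{\alpha W}+c_0\pi_1ue^{\alpha W}\le C\pi_1u\,e^{-\alpha d\phi_1}\mathbf 1\{\phi_1\le0\}.
$$

In both cases (9) holds for every $K\ge0$.

*Step 3: $\pi_1>\delta$.* Here $W$ is bounded. By (12) and $u\le m$, we have $\mathcal Le^{\alpha W}+\pi_1u^2e^{\alpha W}\le Cm\pi_1u$. For large $K$, this is absorbed by $K\mathcal Le^{\beta W}\le-cKm\pi_1u$. ∎

The leading coefficient comes from a deterministic reference path. Define $\bar\phi(t)\in\mathbb H$ by $\bar\phi_1-\bar\phi_i=\log(d\ell\Delta_i(1+t))$. Then

$$
\bar\phi_1(t)=\bar\phi_1(0)+\tfrac{d-1}{d}\log(1+t),\qquad\bar\phi_i(t)=\bar\phi_i(0)-\tfrac1d\log(1+t).\tag{14}
$$

**Lemma 3.** *For every $\ell>0$ and $t\ge0$, $\ \mathbb E|\phi(t)-\bar\phi(t)|\le C(1+\mathbb EI_t)$. Moreover, $|\phi(t)-\bar\phi(t)|=O(\log\log t)$ almost surely on $\{I_\infty<\infty\}$.*

*Proof.* Put $\zeta=\phi-\bar\phi(t)$, $N=\sqrt{1+|\zeta|^2}$ and $y_i=\zeta_1-\zeta_i$. Let $U=e^{\nu N}$ with $\nu\in(0,1]$. We have $|y_i|\le2N$. Since $\zeta\in\mathbb H$, also $N\le1+\sum_i|y_i|$. The definition of $\bar\phi$ gives

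$$
\ell\Delta_i\pi_i=\frac{\pi_1e^{-y_i}}{d(1+t)},\qquad\frac{\partial_tU}{U}=-\frac{\nu}{d(1+t)N}\sum_iy_i .
$$

For $v=\nabla(\nu N)=\nu\zeta/N$,

$$
v^\top J\mu=\frac\nu N\sum_i\pi_i(\Delta_i-r)y_i\le\frac\nu N\sum_i\pi_i\Delta_iy_i+Cu^2,\qquad v^\top Jv\le\frac{2\nu^2}N\sum_i\pi_i|y_i| .
$$

Since $\|\nabla^2N\|\le1/N$ and $\operatorname{tr}J\le2u$,

$$
\mathcal E(\nu N)\le C\nu u/N.\tag{15}
$$

For a sufficiently small fixed $\nu$, (3) and (4) now imply

$$
\frac{(\partial_t+\mathcal L)U}{U}\le Cu^2+\frac{\nu}{d(1+t)N}\sum_i\Big[\pi_1e^{-y_i}\big(y_i+\tfrac12|y_i|+C\big)-y_i\Big].
$$

Suppose that $\pi_1\ge1/2$. The first term in each bracket is bounded for $y_i\ge0$, and it tends to $-\infty$ faster than linearly as $y_i\to-\infty$. Each bracket is therefore at most $C-|y_i|$, and their sum is at most $C-N$. Since $U(C/N-1/2)$ is bounded above, we get, for some constant $K_1$,

$$
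(\partial_t+\mathcal L)U\le K_1u^2U+\frac{C-cU}{1+t}.\tag{16}
$$

If $\pi_1<1/2$, then $u^2>1/4$ and $(\partial_t+\mathcal L)U/U$ is bounded above. So (16) holds everywhere after enlarging $K_1$.

The process $\widehat U_t=e^{-K_1I_t}U(t,\phi(t))$ thus has drift at most $(C-c\widehat U_t)/(1+t)$. Hence $\sup_t\mathbb E\widehat U_t<\infty$. Jensen's inequality gives $\nu\,\mathbb EN-K_1\mathbb EI_t\le C$, which is the first claim.

The drift of $\widehat U_t/\log^2(e+t)$ is at most $C/((1+t)\log^2(e+t))$. Adding the integral of this function over $[t,\infty)$ produces a nonnegative supermartingale. Therefore $\widehat U_t=O(\log^2t)$ almost surely, which gives the second claim. ∎

**Theorem 1.** *For every $\ell>0$ there is $C<\infty$ such that, for all $T\ge0$,*

$$
\Big|\mathcal R_T-\frac{d-1}{d\ell}\log(1+T)\Big|\le C\int_0^T(1+t)^{-\ell_*/\ell}\,dt.\tag{17}
$$

*The right-hand side is $O(1)$ for $\ell<\ell_*$, $O(\log T)$ for $\ell=\ell_*$, and $O(T^{1-\ell_*/\ell})$ for $\ell>\ell_*$.*

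*Proof.* For $T\le e$ the left-hand side is at most $CT$, so assume $T>e$. The drift of $\phi_1$ is $\ell\pi_1r$, and $r=\pi_1r+ur$. Hence

$$
\mathcal R_T=\frac1\ell\,\mathbb E[\phi_1(T)-\phi_1(0)]+\mathbb E\int_0^Tur\,dt.\tag{18}
$$

By (14), Lemma 3 and $ur\le\Delta_du^2$, the left-hand side of (17) is at most $C(1+\mathbb EI_T)$. It remains to bound $\mathbb EI_T$.

If $\gamma\ge1$, take $\alpha=1$. If $\gamma<1$, take $\gamma<\alpha<\min\{1,d\gamma/(d-1)\}$. Lemma 2 applies in both cases.

Let $\tau$ be the first time that $W\ge\log T$. Before $\tau$, (7) gives $-d\phi_1<\log T$. Apply Dynkin's formula to $V$ on $[0,T\wedge\tau]$, and split the last term of (9) according to $k\le-d\phi_1<k+1$. Lemma 1 yields

$$
T^\alpha\,\mathbb P(\tau\le T)+\mathbb E\int_0^{T\wedge\tau}\pi_1u^2e^{\alpha W}dt\le C\sum_{k=0}^{\lfloor\log T\rfloor}e^{(\alpha-\gamma)k}.
$$

Before $\tau$, (7) also gives $1\le dT^{1-\alpha}\pi_1e^{\alpha W}$. Consequently,

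$$
\mathbb EI_T\le T\,\mathbb P(\tau\le T)+\mathbb EI_{T\wedge\tau}\le CT^{1-\alpha}\sum_{k=0}^{\lfloor\log T\rfloor}e^{(\alpha-\gamma)k}.
$$

This is $O(1)$, $O(\log T)$ or $O(T^{1-\gamma})$ according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. ∎

### 2.2. Polynomial regret above the critical learning rate

We now show that the threshold and the exponent in Theorem 1 are attained on every instance. Ties among suboptimal arms are allowed.

**Theorem 2.** *For every $\ell>0$ there are $c,t_0>0$ such that*

$$
\mathbb P\big(\pi_1(t)\le1/2\big)\ge c(1+t)^{-\ell_*/\ell},\qquad t\ge t_0 .
$$

*Consequently, $\mathcal R_T=\Theta(\log T)$ if $\ell=\ell_*$, and $\mathcal R_T=\Theta(T^{1-\ell_*/\ell})$ if $\ell>\ell_*$.*

*Proof.* The second statement follows from the first, the bound $r\ge\Delta u$, and Theorem 1. To prove the first, let $\mathcal B=\{a:\mu_a\ne\mu_2\}$ and $b=\sum_{a\in\mathcal B}\pi_a$. Note that $b\ge\pi_1$.

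*Step 1: change of measure.* Put $w_1=-x_*u$ and $w_i=x_*\pi_1$. Since $\psi(x_*)=0$,

$$
h:=H(-\theta e_1)=\sum_a\pi_a\kappa_a(w_a)=\pi_1\psi(x_*)+O(\pi_1b)=O(b^2).\tag{19}
$$

The process

$$
M_t=\exp\Big(-\theta\big(\phi_1(t)-\phi_1(0)\big)-\int_0^th\,ds\Big)
$$

is a martingale with mean one. Fix $T$ and let $d\widetilde{\mathbb P}=M_T\,d\mathbb P$. Under $\widetilde{\mathbb P}$, the generator satisfies $\widetilde{\mathcal L}e^{v^\top\phi}=\widetilde H(v)e^{v^\top\phi}$, where $\widetilde H(v)=H(v-\theta e_1)-h$.

Define $\widetilde\Delta_1=\psi'(x_*)$ and $\widetilde\Delta_i=\mu_2-\mu_i$. These numbers are positive on $\mathcal B$ and zero elsewhere. Moreover, $\kappa_a'(w_a)=\mu_2-\widetilde\Delta_a+O(b)$. For $|\lambda|\le1$ and any arm $j$, Taylor's formula gives

$$
\begin{aligned}\widetilde H(\lambda e_j)&=\sum_a\pi_a\big[\kappa_a\big(w_a+\ell\lambda(\mathbf 1\{a=j\}-\pi_j)\big)-\kappa_a(w_a)\big]\\&=\pi_j\big[-\ell\lambda\widetilde\Delta_j+O(|\lambda|b)+\lambda^2\omega_j\big],\end{aligned}\tag{20}
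$$

with $0\le\omega_j\le C$. Since $\kappa_j''>0$, the term $a=j$ shows that $\omega_j\ge c$ whenever $\pi_j\le1/2$.

*Step 2: three drift bounds.* Fix a small $\lambda\in(0,1]$ and set

$$
G=\sum_{j\in\mathcal B}e^{\lambda\phi_j},\qquad S=\sum_ae^{-\phi_a},\qquad Q=\sum_ae^{-\phi_a/2},\qquad s=\frac{2d-1}{2d-2}.
$$

Since $e^{\lambda\phi_j}\ge\pi_j$, we have $G\ge b$. We claim that, for small $\delta\le1/2$, on $\{G<\delta\}$,

$$
\widetilde{\mathcal L}G\le-cb^2,\qquad\widetilde{\mathcal L}S\le C/Z,\qquad\widetilde{\mathcal L}Q\ge cZ^{-s}.\tag{21}
$$

For the first bound, (20) gives $\widetilde{\mathcal L}G\le-c\sum_{\mathcal B}\pi_je^{\lambda\phi_j}\le-c\sum_{\mathcal B}\pi_j^2$. The second follows from (20) and $\pi_ae^{-\phi_a}=1/Z$.

For the third, let $o$ be an arm with the largest logit. Then $\phi_o\ge0$, while $e^{\phi_j}<\delta$ for $j\in\mathcal B$. So $o\notin\mathcal B$. For every $j\ne o$, (20) gives

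$$
\widetilde{\mathcal L}e^{-\phi_j/2}\ge c\pi_je^{-\phi_j/2}.
$$

Here we use $\widetilde\Delta_j>0$ if $j\in\mathcal B$, and $\omega_j\ge c$ otherwise. The remaining term satisfies

$$
\widetilde{\mathcal L}e^{-\phi_o/2}\ge-Cb\ge-C\sqrt\delta\sum_{j\in\mathcal B}\pi_je^{-\phi_j/2},
$$

so it is absorbed when $\delta$ is small. By the arithmetic–geometric mean inequality and $\sum_{j\ne o}\phi_j=-\phi_o$,

$$
\widetilde{\mathcal L}Q\ge\frac cZ\sum_{j\ne o}e^{\phi_j/2}\ge\frac cZ\,e^{-\phi_o/(2d-2)}\ge cZ^{-s}.
$$

*Step 3: the logits fall slowly.* Let $\mathcal O\subset\mathbb H$ be a nonempty bounded open subset of $\{G<\delta/4\}$. Such a set exists because $2\notin\mathcal B$. Suppose first that $\phi(0)\in\mathcal O$. The constants below are uniform over $\mathcal O$.

Let $\tau$ be the first time that $G\ge\delta$, and put $\Xi=\widetilde{\mathbb E}S(\phi(T\wedge\tau))<\infty$. Since $Q\le\sqrt{dS}$, the third bound in (21) gives $\widetilde{\mathbb E}\int_0^{T\wedge\tau}Z^{-s}dt\le C\sqrt\Xi$. The second bound and Hölder's inequality then give

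$$
\Xi\le C+C\,\Xi^{1/(2s)}T^{1-1/s}=C+C\,\Xi^{\frac{d-1}{2d-1}}\,T^{\frac1{2d-1}} .
$$

Hence $\Xi\le C(1+T)^{1/d}$.

The first bound in (21) gives $\widetilde{\mathbb P}(\tau\le T)\le1/4$ and $\widetilde{\mathbb E}\int_0^{T\wedge\tau}b^2dt\le C$. By Markov's inequality, there is $L$ independent of $T$ such that the event

$$
\Omega_T=\Big\{\tau>T,\ \int_0^Tb^2dt\le L,\ e^{-\phi_1(T)}\le L(1+T)^{1/d}\Big\}
$$

has $\widetilde{\mathbb P}(\Omega_T)\ge1/2$. On $\Omega_T$ we have $\pi_1(T)\le1/2$, and (19) gives $M_T\le C(1+T)^{\theta/d}$. Therefore $\mathbb P(\Omega_T)\ge c(1+T)^{-\gamma}$.

*Step 4: arbitrary initial condition.* On $\mathbb H$, the coefficients of (1) are smooth and bounded, with bounded derivatives, and the covariance is everywhere positive definite. By the support theorem of Stroock and Varadhan (1972), the law of such a diffusion at time one charges every nonempty open set. Thus $\mathbb P(\phi(1)\in\mathcal O)>0$, and the Markov property completes the proof. ∎

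### 2.3. Almost sure rates under arbitrary constant learning rate

The transition at $\ell_*$ concerns expectations only. Along almost every path, the same asymptotics hold for all $\ell$. The next theorem also removes the assumption of distinct suboptimal means from the convergence theorem of Jia and Ouyang (2026).

**Theorem 3.** *For every $\ell>0$ and every suboptimal arm $i$, almost surely,*

$$
\log\pi_i(t)=-\log t+O(\log\log t),\qquad\lim_{T\to\infty}\frac1{\log T}\int_0^T\pi_i\,dt=\frac1{d\ell\Delta_i}.
$$

*In particular, $\pi(t)\to e_1$ and $\int_0^Tr\,dt\sim\frac{d-1}{d\ell}\log T$ almost surely.*

*Proof.* By (8), $e^{\beta W}$ is a nonnegative supermartingale and $\int_0^\infty\pi_1u^2dt<\infty$ almost surely. Hence $\sup_tW<\infty$, and (7) gives $\inf_t\pi_1>0$. So $I_\infty<\infty$ almost surely. The first claim now follows from Lemma 3 and (14).

Let $n_i(T)=\int_0^T\pi_i\,dt$. By (1),

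$$
\phi_i(0)-\phi_i(T)=\ell\Delta_in_i(T)-\ell\int_0^T\pi_ir\,dt+m_i(T),
$$

where $m_i$ is a martingale with $\langle m_i\rangle\le Cn_i$. The left-hand side is asymptotic to $\frac1d\log T$, and the integral is at most $\Delta_dI_\infty$.

If $n_i(\infty)$ were finite, $m_i$ would converge and the right-hand side would stay bounded. So $n_i(\infty)=\infty$. The strong law for martingales gives $m_i=o(n_i)$, which proves the second claim. ∎

**Remark 1.** At $\ell=\ell_*$, Theorem 3 and Fatou's lemma give $\mathbb E\int_0^T\pi_1r\,dt\ge(\frac{d-1}{d\ell}-o(1))\log T$. Theorem 2 gives $\mathbb E\int_0^Tur\,dt\ge c\log T$ for large $T$. Thus $\mathcal R_T\sim\frac{d-1}{d\ell}\log T$ holds if and only if $\ell<\ell_*$.

### 2.4. Critical learning rate of the discrete-time algorithm

The discrete-time algorithm draws $A_n\sim\pi(n)$, observes a reward $Y_n$, and sets

$$
\phi(n+1)=\phi(n)+\ell Y_n\big(e_{A_n}-\pi(n)\big).\tag{22}
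$$

Given the past and $A_n=a$, the reward has the law of a random variable $X_a$ with mean $\mu_a$. We assume $\mathbb Ee^{x|X_a|}<\infty$ for all $x$, which covers bounded and Gaussian rewards. A constant baseline can be absorbed in the $X_a$. Time integrals now denote sums over $n<T$. Redefine

$$
\kappa_a(x)=\mathbb Ee^{xX_a}-1,\qquad\psi(x)=\mathbb Ee^{-xX_1}-1+\mu_2x,\qquad x_*=\sup\{x>0:\psi(x)<0\},
$$

and let $\ell_*=x_*/d\in(0,\infty]$. Call the instance *degenerate* if at least two arms have mean $\mu_2$ and one of them has identically zero reward.

**Theorem 4.** *Consider (22) with $\mu_1>\mu_2\ge\dots\ge\mu_d$.*

1. *If $\ell<\ell_*$, then $\mathcal R_T=\frac{d-1}{d\ell}\log T+O(1)$.*
2. *If $\ell=\ell_*$, then $\mathcal R_T=\Theta(\log T)$.*
3. *If $\ell>\ell_*$, then $\mathcal R_T=O(T^{1-\ell_*/\ell})$. Unless the instance is degenerate, $\mathcal R_T=\Theta(T^{1-\ell_*/\ell})$.*

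*The conclusions of Theorem 3 hold for every $\ell>0$.*

*Proof.* Let $\mathcal Lg(\phi)=\sum_a\pi_a\mathbb E[g(\phi+\ell X_a\xi_a)-g(\phi)]$, and define $H$ and $\mathcal E$ by (3). Again $\mathcal E(g)=0$ for linear $g$. The $\kappa_a$ are smooth and convex, with $\kappa_a(0)=0$ and $\kappa_a'(0)=\mu_a$. Hence (4) and (5) hold.

Section 2.1 uses $x_*$ only through $\psi<0$ on $(0,x_*)$ and $\psi(x_*)\le0$. If $x_*=\infty$, we may thus replace it by any finite number above $d\ell$. Only one-sided inequalities were used at the stopping times, so overshoots are harmless. Four points remain to be checked.

*(a) The bounds (11) and (15).* If $g$ has bounded gradient, the mean value theorem and Taylor's formula give

$$
|\mathcal E(g)|\le C\sum_a\pi_a\,\mathbb E\Big[X_a^2e^{C|X_a|}\sup_{0\le w\le1}\big|\xi_a^\top\nabla^2g(\phi+w\ell X_a\xi_a)\,\xi_a\big|\Big].\tag{23}
$$

Along the segment, each $z_i$ moves by at most $2\ell|X_a|$. By (6), $q'(z+y)\le\varepsilon q(z)e^{2|y|-z^+}$. So (23) yields

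$$
\mathcal E(\lambda W)\le C\lambda\varepsilon\sum_iq_ie^{-z_i^+}(e_i-e_1)^\top J(e_i-e_1),
$$

with $C$ independent of $\varepsilon,\lambda\in(0,1]$. With (10), this proves (11).

Along the same segment, $1/N$ grows by a factor of at most $1+2\ell|X_a|$. With $\operatorname{tr}J\le2u$, this proves (15). Thus Lemmas 1 and 2 and the pointwise inequality (16) hold.

*(b) Time dependence in Lemma 3.* We have $|\partial_tU|\le CU/(1+t)$ and $|\partial_t^2U|\le CU/(1+t)^2$. So $U(n+1,\phi)/U(n,\phi)\in[c,C]$, and

$$
U(n+1,\phi)\le U(n,\phi)+\partial_tU(n+1,\phi)+\frac{CU(n,\phi)}{(1+n)^2}.
$$

Write $U_n=U(n,\phi(n))$ and apply (16) at time $n+1$. For all $n$ beyond a deterministic index,

$$
\mathbb E[U_{n+1}\mid\phi(n)]\le\big(1+K_2u(n)^2\big)U_n+\frac{C-cU_n}{1+n}.
$$

Since $u\le1$, the process $\widehat U_n=e^{-K_2I_n}U_n$ has one-step drift at most $(C-ce^{-K_2}\widehat U_n)/(1+n)$. The rest of the proof of Lemma 3 is unchanged, and so are the proofs of Theorems 1 and 3.

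This proves statement 1, all the upper bounds, and the almost sure claims. The lower bound in statement 2 follows from the almost sure claims and Fatou's lemma. From now on, let $x_*<\infty$ and let the instance be nondegenerate. Convexity gives $\psi(x_*)=0<\psi'(x_*)$.

*(c) The change of measure.* Take

$$
M_n=e^{-\theta(\phi_1(n)-\phi_1(0))}\prod_{k<n}\big(1+h(k)\big)^{-1}.
$$

Here $1+h=\sum_a\pi_a\mathbb Ee^{w_aX_a}\in[c,C]$, so $|\log(1+h)|\le Cb^2$ by (19). The tilted generator has symbol $\widetilde H/(1+h)$, and this common positive factor does not affect (21).

The bound $\omega_j\ge c$ was needed only for arms $j\notin\mathcal B$ other than $o$. Such arms exist only when the mean $\mu_2$ is shared. Nondegeneracy then gives $\kappa_j''>0$. So Steps 1–3 of Theorem 2 apply.

*(d) Reaching $\{G<\delta/4\}$.* It suffices to find a sequence of arms, with rewards in their supports, along which $\phi_j\to-\infty$ for all $j\ne2$. Such a path enters $\{G<\delta/4\}$ after finitely many steps. By continuity of the update, the algorithm reaches a small ball $\mathcal O$ around that point with positive probability.

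Suppose first that some arm of mean $\mu_2$, labeled 2, has a positive support point. Repeat this arm and reward. At each step, $e^{-\phi_j}$ increases by an amount in $[c/Z,C/Z]$ for every $j\ne2$. If $\sum_n1/Z(n)$ were finite, all logits and hence $Z$ would be bounded, a contradiction. So every $\phi_j$ with $j\ne2$ tends to $-\infty$.

Otherwise $\mu_2\le0$, and each arm $j\ne2$ has a negative support point $x_j$. For $j\ge3$ this follows from $\mu_j\le0$ and nondegeneracy. For $j=1$, the alternative $X_1\ge0$ would give $\psi\le0$ on $[0,\infty)$, contradicting $\psi'(x_*)>0$.

In this case, always pull the arm $j\ne2$ with the largest logit, with reward $x_j$. Each step raises $\phi_2$ by at least $c\pi_2$, and lowers only the pulled logit. Let $L=\ell\max_j|x_j|$ and

$$
D=\sum_{j\ne2}\Big(\phi_j-\min_{k\ne2}\phi_k\Big).
$$

If the range of $(\phi_j)_{j\ne2}$ exceeds $L$, the step does not lower their minimum, so $D$ decreases. If not, then $D\le3dL$ after the step. Hence $D$ is bounded, and $\phi_j=-\phi_2/(d-1)+O(1)$ for $j\ne2$. Since $\phi_2$ increases, $\pi_2$ is bounded away from zero. So $\phi_2\to\infty$, and $\phi_j\to-\infty$ for $j\ne2$. ∎

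Theorem 4 also gives the largest learning rate that is safe for a whole class of instances, the question studied by Baudry et al. (2025).

**Corollary 1.** *Fix $\Delta_0\in(0,2)$. Algorithm (22) has $O(\log T)$ expected regret on every $d$-armed instance with rewards in $[-1,1]$ and $\mu_1-\mu_2\ge\Delta_0$ if and only if*

$$
e^{d\ell}-1-d\ell\le\Delta_0\sinh(d\ell).
$$

*As $\Delta_0\to0$, the largest such rate is $(2\Delta_0+O(\Delta_0^2))/d$.*

*Proof.* By convexity, $\mathbb Ee^{-xX_1}\le\cosh x-\mu_1\sinh x$. For $x\ge0$, the bounds $\mu_1\ge\mu_2+\Delta_0$ and $\mu_2\ge-1$ give

$$
\psi(x)\le\cosh x-1-\Delta_0\sinh x-\mu_2(\sinh x-x)\le e^x-1-x-\Delta_0\sinh x .
$$

Equality holds for the nondegenerate instance in which $X_1\in\{-1,1\}$ has mean $\Delta_0-1$ and all other rewards equal $-1$. Since $\ell\le\ell_*$ is equivalent to $\psi(d\ell)\le0$, Theorem 4 gives the equivalence. The last claim follows by Taylor expansion. ∎

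## 3. Concluding Remarks

Informally, the exponent $\ell_*/\ell$ arises as follows. The best logit falls to $-y$ with probability of order $e^{-\theta y}$. Meanwhile $d-2$ other logits can fall with it, lifting a second-best arm to $(d-1)y$. Recovery then takes time of order $e^{dy}$. The competition between $\theta$ and $d$ determines the regime.

The results have three limits. First, the remainder constants are independent of $T$ but not explicit, and they can be very large. Lattimore (2026a) gives an instance with only logarithmically many arms whose regret is linear up to the horizon. His bounds and those of Jia and Ouyang (2026) therefore remain useful at a prescribed finite horizon. Second, Theorem 4 assumes fixed reward laws with all exponential moments and a constant baseline, whereas the sufficient condition of Jia and Ouyang also permits predictable baselines. Third, the best arm must be unique. We do not know the critical learning rate when several arms are optimal.
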